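# Superpolynomial uniform recovery of Hölder continuous tame operators and global solution of nonlinear least squares problems

Claude

*Autonomous unpublished manuscript*

We study nonlinear least squares problems on a cube whose residual is the sum of a known operator and a nondifferentiable operator $G$ given only by its values. The operator $G$ is assumed to be Hölder continuous and definable in an o-minimal structure; every continuous subanalytic operator qualifies. We construct one deterministic adaptive method that, from $N$ values with errors at most $\delta\le1$, recovers $G$ in the uniform norm with error $O(N^{-k}+\delta^{1-\eta})$ for all $k>0$ and $\eta\in(0,1)$. The same values give a global solution, to this accuracy in the residual norm, for all data vectors at once. No rank, growth or small residual condition is needed. The constants depend on $G$, $k$ and $\eta$, and only evaluations of $G$ are counted. Hölder continuity cannot be weakened to continuity, and no fixed superpolynomial rate can replace $N^{-k}$ for the whole class.

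*Key words and phrases:* nonlinear least squares problem, nondifferentiable operator, o-minimal structure, adaptive approximation, inexact information, global convergence.

## Introduction

Models fitted to measurements often contain absolute values, maxima, roots or eigenvalues. This leads to the least squares problem with decomposition of the operator
$$
\min_{x\in D}\ \tfrac12\|F(x)+G(x)\|^2 . \tag{1}
$$
Here $F,G:D\to\mathbb R^m$, the norm is Euclidean, and we take $D=[-1,1]^n$. The operator $F$ is known and includes the data vector. The operator $G$ is continuous, and only its values are available.

The Gauss-Newton-Kurchatov method [18] for problem (1) is
$$
A_k=F'(x_k)+G(2x_k-x_{k-1},x_{k-1}),\qquad x_{k+1}=x_k-(A_k^TA_k)^{-1}A_k^T\big(F(x_k)+G(x_k)\big), \tag{2}
$$
where $G(\cdot,\cdot)$ is a divided difference. Shakhno and Yarmola [19] analyse its local convergence under full rank, a small residual and generalized Lipschitz conditions. Their condition on the divided difference makes $G$ continuously differentiable. At an actual kink the method can fail (Example 1). We ask what accuracy can be obtained from values of an operator that is really nondifferentiable.

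Fast local methods for nonsmooth minimization are known for maxima of smooth functions [12], for sharp semismooth functions with known optimal value [5], and for lower-$C^2$ functions with a growth condition [9]. They use exact derivative information and approximate one minimizer. For global optimization from noisy values, the rates in [10] depend on a near-optimality dimension. On the whole Lipschitz class, both global minimization and uniform approximation have worst-case error of order $N^{-1/n}$ [14].

Operators met in applications usually have a further property. An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^p$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Its members, and maps whose graphs are members, are called *definable*. A map is *tame* if it is definable in some such structure. This covers subanalytic maps on $D$, and finite formulas built from analytic functions on compact boxes, $\exp$, $\log$, real powers, maxima and eigenvalues [8]. Continuous subanalytic maps on $D$ are automatically Hölder continuous [8]. Tameness is already used to justify semismooth Newton methods [3].

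The parametrization theorems of Yomdin, Gromov, Pila and Wilkie [11, 15, 21] give economical descriptions of a tame function once the function is known. They do not say how to find such a description from samples. Consider
$$
\max\{0,\ \exp(-1/x_1^2)-|x_2-\varphi(x_1)|\}
$$
with an unknown analytic $\varphi$. Its ridge becomes too thin for any grid of reasonable size, and it has to be followed.

For piecewise smooth functions of one variable, high-order recovery is known from exact values [16] and from inexact ones [13]. In several variables, there are results on active learning of a smooth boundary, with the error measured by volume [4], and power-type bounds for piecewise polynomial approximation of tame functions [1]. We know of no earlier result that gives arbitrarily high order in the uniform norm from samples of general multivariate tame functions, or even of continuous subanalytic ones.

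In this paper we prove that one method recovers every Hölder continuous tame $G$ uniformly, faster than any power of the number of values, and with almost no amplification of errors (Theorem 1). The method is not told the singularities, the Hölder exponent, the structure or the error level. Problem (1) is then solved globally for all $F$ from the same values (Corollary 1). With Gaussian errors, the rate $N^{-1/2+\eta}$ is attained in every dimension (Corollary 2).

The method covers a neighbourhood of the graph by curved polynomial boxes, beginning with the largest. Two facts make this possible. A definable set contains few essentially different boxes of nearly maximal size. Also, as the tolerance decreases, these boxes move continuously from positions that a finite search can find.

The result concerns the number of evaluations. We do not estimate the auxiliary arithmetic, and the constants are not effective. At a single minimizer satisfying their hypotheses, the local methods cited above are faster.

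## 1 Convergence analysis

Fix an o-minimal structure. A family of sets or functions is *definable* if it is jointly definable in the variables and finitely many real parameters. We use the following standard facts; see [7, 8] for the first three and [2] for the last.

**(O1)** The sets of a definable family have a bounded number of connected components.

**(O2)** Definable sets and functions admit $C^r$ cell decompositions, uniformly in parameters. In particular, a definable function on a cube is $C^r$ outside a definable null set. The univariate functions of a definable family have a bounded number of intervals of monotonicity.

**(O3)** (Consequence of Hardt's triviality theorem.) If $E\subset(0,1]\times\mathbb R^p$ is definable, there is $s_0>0$ with the following property. Every $(s,y)\in E$ with $s\le s_0$ is the initial point of a continuous path $(t,y(t))\in E$, $s\le t\le s_0$.

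**(O4)** A set of $p$ polynomials of degree at most $q$ in $d$ variables admits a sign-invariant cylindrical decomposition with at most $(2pq)^{c_d}$ cells, where $c_d\ge1$ depends only on $d$.

Put $d=n+1$, $Q_j=[-1,1]^j$ and $Q=Q_d$. For $E\subset\mathbb R^j$ let
$$
\mu(E)=\operatorname{vol}(E\cap Q_j)/\operatorname{vol}Q_j .
$$
Let $Z_M$ be the set of centres of the $M^j$ equal subcubes of $Q_j$, and let $\nu_M(E)$ be the fraction of $Z_M$ that lies in $E$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on a definable family, but not on its member. A number is *dyadic* if it equals $2^{-i}$ for an integer $i\ge0$.

We begin with two auxiliary lemmas of a known type. Lemma 1(a) is Davenport's argument [6], and Lemma 2 is a weak form of the parametrization theorems mentioned above.

**Lemma 1.** *Let $E$ range over a definable family of subsets of $Q_j$.*

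*(a) We have $|\mu(E)-\nu_M(E)|\le C/M$.*

*(b) For every $\beta>0$ there is $c>0$ such that each $E$ with $\mu(E)\ge\beta$ contains a cube $u+cQ_j$.*

*Proof.* By (O1), each line parallel to an axis meets $E$ in a bounded number of intervals. Replacing normalized length by the grid measure in one coordinate at a time gives (a).

For (b), put $E_0=E$ and $E_i=\{u:u+[-c,c]e_i\subset E_{i-1}\}$, where $e_i$ is the $i$-th coordinate vector. These sets form definable families, with $c$ as an additional parameter. Hence $\mu(E_i)\ge\mu(E_{i-1})-Cc$, with $C$ independent of $c$. For small $c$ the set $E_j$ is nonempty. □

**Lemma 2.** *Let $\varphi$ range over a definable family of functions $Q_j\to[-1,1]$, and let $r\ge1$ be an integer. There is $c>0$ with the following property. For every $\varphi$ and every $W\in(0,1]$, there is a cube $u+cW^{1/r}Q_j\subset Q_j$ on which $\varphi$ differs by at most $W/8$ from a polynomial of degree less than $r$.*

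*Proof.* By (O2), the integral of $|\partial_i\varphi|$ along each line in direction $e_i$ is at most $C$. Thus $|\partial_i\varphi|\le L$ outside a definable set of volume at most $C/L$.

Replace $\partial_i\varphi$ by zero on this set and where it is undefined. We obtain another bounded definable family. Since boundaries of definable sets are null, the derivatives of the new function agree with those of $\partial_i\varphi$ almost everywhere outside the exceptional set.

After $r$ repetitions, we find a definable set with $\mu\ge1/2$ on which $\varphi$ is $C^r$ and its derivatives up to order $r$ are uniformly bounded. By Lemma 1(b), this set contains a cube of fixed size. Taylor's formula on a smaller cube proves the claim. □

**Polynomial boxes.** Fix positive integers $r_2,\dots,r_d$. Give the variable $u_j$ the weight $q_j$, where $q_1=1$ and $q_j=r_jq_{j-1}$. Let $\mathcal P_j$ be the space of polynomials in $u_1,\dots,u_{j-1}$ of weighted degree at most $q_j$. For $j\ge2$ it contains all polynomials of ordinary degree at most $r_j$. Put
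$$
\Delta_j=\sum_{i\le j}\dim\mathcal P_i .
$$
This number depends only on $r_2,\dots,r_j$.

Let $\mathcal G_j$ consist of the maps $g:\mathbb R^j\to\mathbb R^j$ of the form
$$
g_i(u)=w_iu_i+p_i(u_1,\dots,u_{i-1}),\qquad w_i>0,\quad p_i\in\mathcal P_i .
$$
The component $g_i$ has weighted degree at most $q_i$, so substitution of $g$ preserves the spaces $\mathcal P_i$. It follows that $\mathcal G_j$ is a connected Lie group under composition. We write $\mathcal G=\mathcal G_d$.

We call $g$, and also its image $g(Q_j)$, a *box*. Its *size* is its constant Jacobian $|g|=w_1\cdots w_j$. A box contained in $Q_j$ has all $w_i\le1$.

A box can also be written as a triple $(g',P,w)$, with base $g'\in\mathcal G_{j-1}$, polynomial $P=p_j\circ g'^{-1}\in\mathcal P_j$ and width $w=w_j$. Then
$$
g(Q_j)=\{(x',t):x'\in g'(Q_{j-1}),\ |t-P(x')|\le w\}.
$$

Fix a left-invariant Riemannian distance on each $\mathcal G_j$. Its closed balls are compact. Let $\operatorname{cov}\mathcal A$ be the least number of unit balls covering $\mathcal A\subset\mathcal G_j$. By invariance, using any other fixed radius changes this number by at most a constant factor.

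A *restriction* of $g$ is a box $u\mapsto g(u_0+cu)$, where $u_0+cQ_j\subset Q_j$. For fixed $c$, it lies at bounded distance from $g$ and has size $c^j|g|$.

**Lemma 3.** *Let $\kappa>0$, and suppose that*
$$
r_j\ge (j-1)\Delta_{j-1}/\kappa,\qquad 2\le j\le d. \tag{3}
$$
*Let $X$ range over a definable family of subsets of $Q_j$, where $j\le d$. If $0<v\le1$, $v\le V$, and $X$ contains no box of size greater than $V$, then*
$$
\operatorname{cov}\{g\in\mathcal G_j:\ g(Q_j)\subset X,\ |g|\ge v\}\le C\,(V/v)^{\Delta_j}\,v^{-2j\kappa}. \tag{4}
$$

*Proof.* Put $\Lambda=V/v$. For $j=1$, the set $X$ consists of boundedly many intervals of length at most $2V$. There are $O(\log(2/v))$ dyadic ranges for the width, and each requires $O(\Lambda)$ unit balls. This gives (4).

Let $j\ge2$ and argue by induction. Passing to a restriction with fixed $c$, of a box or of its base, changes $v$, $\Lambda$ and covering numbers only by constant factors. We do this twice without changing notation.

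By (O2), up to a null set, $X$ is the union of boundedly many bands
$$
\{(x',t):x'\in E,\ \varphi_-(x')<t<\varphi_+(x')\},
$$
each ranging over a definable family. A fixed fraction of any box in $X$ lies in one band. By Lemma 1(b), a restriction of the box lies in that band. We may therefore assume that $X$ is a band.

*Step 1: the width of the box is comparable with that of the band.* Let $(g',P,w)$ be a box in $X$ of size at least $v$. Suppose that $\varphi_+-P\ge L\Lambda w$ on a quarter of its base, measured by volume. By Lemma 1(b), the inequality holds on a restriction of the base, with $c$ independent of $L$. Over that restriction, the band contains the box $P\le t\le P+L\Lambda w/2$. Its size is at least $c^{j-1}LV/4$, which is impossible for a sufficiently large fixed $L$.

The same argument applies to $P-\varphi_-$. Hence $\varphi_+-\varphi_-\le2L\Lambda w$ on at least half of the base. After restricting the base, we may assume that on all of it
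$$
2w\le\varphi_+-\varphi_-\le2L\Lambda w .
$$

*Step 2: counting the bases.* Fix a dyadic $W$ and consider the boxes with $W/2<w\le W$. Since $v\le w\le1$, there are $O(\log(2/v))$ choices of $W$. The bases of these boxes have size at least $v'=v/W\in[v,1]$, and they lie in
$$
Y=\{x'\in E:\ W\le\varphi_+(x')-\varphi_-(x')\le2L\Lambda W\}.
$$
The sets $Y$ form a definable family.

Let $h$ be any box in $Y$. By Lemma 2, the function $\varphi_-\circ h$ is within $W/8$ of a polynomial $T\in\mathcal P_j$ on a cube of half-side $cW^{1/r_j}$. Over the image of this cube under $h$, the box with centre $T\circ h^{-1}+W/2$ and width $W/4$ lies in $X$. Its size is at most $V$. Therefore
$$
|h|\le V':=CVW^{-1-(j-1)/r_j},\qquad 1\le V'/v'\le C\Lambda v^{-(j-1)/r_j}.
$$
By the induction hypothesis and (3), the covering number of the bases is at most
$$
C\Lambda^{\Delta_{j-1}}v^{-(2j-1)\kappa}. \tag{5}
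$$

*Step 3: counting the polynomials.* Split the boxes into classes according to their bases, with the number of classes bounded as in (5). Make the diameters so small that $g'(\frac12Q_{j-1})\subset\tilde g'(Q_{j-1})$ for any two bases $g',\tilde g'$ in a class.

Fix a member $(g_0',P_0,w_0)$ of a class. For any other member, the graphs of $P$ and $P_0$ both lie in the band over $g_0'(\frac12Q_{j-1})\subset Y$. Thus $(P-P_0)\circ g_0'/W$ is $O(\Lambda)$ on $\frac12Q_{j-1}$, and so are its coefficients.

Sorting by the integer parts of these coefficients gives $O(\Lambda^{\dim\mathcal P_j})$ subclasses. If $g$ and $\tilde g$ are in one subclass, the base of $g^{-1}\tilde g$ is close to the identity, and its last component is
$$
\frac{\tilde w}{w}\,u_j+\frac{(\tilde P-P)\circ\tilde g'}{w}.
$$
Here $\tilde w/w\in[1/2,2]$ and the polynomial has bounded coefficients. So each subclass has bounded diameter. Multiplying the three counts and using $\log(2/v)\le Cv^{-\kappa}$ gives (4). □

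**Ladders.** Inexact values cannot decide membership in a set exactly. We therefore work with several nested sets.

A *ladder of length $\ell$* consists of definable families $(X^i_s)_{0<s\le1}$, $0\le i\le\ell$, of subsets of $Q$, such that
$$
X^i_t\subset X^{i+1}_s\qquad\text{whenever } 1/2\le t/s\le2 .
$$
It has *order $a$* if, for every $s$, the set $X^\ell_s$ contains no box of size greater than $s^a$.

Let $\varepsilon$ be dyadic. *Tests down to $\varepsilon$* are rules $T^i_s$, for $i<\ell$ and dyadic $s\ge\varepsilon$, that answer "yes" on $X^i_s$ and "no" outside $X^{i+1}_s$. Their other answers are arbitrary.

The next lemma finds and removes the largest boxes of a ladder.

**Lemma 4.** *Assume (3). Let $X$ be a ladder of length $3\ell$ and order $a\ge0$, let $b>a$ be rational, and put*
$$
p=(b-a)\Delta_d+2d\kappa b .
$$
*There are a ladder $Y$ of length $\ell$ and order $b$, with $Y^i_s\subset X^i_s$, and a search procedure specified by finitely many integers, with the following property. For every dyadic $\varepsilon$, given tests for $X$ down to $\varepsilon$, the procedure calls them at most $C\varepsilon^{-p}$ times and produces:*

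*(i) tests for $Y$ down to $\varepsilon$, each of which calls one test for $X$;*

*(ii) at most $C\varepsilon^{-p}$ boxes covering $X^1_\varepsilon\setminus Y^1_\varepsilon$, each having at least a fraction $c$ of its volume in $X^{3\ell}_\varepsilon$.*

*The ladder $Y$, the integers and the constants do not depend on $\varepsilon$ or on the tests.*

*Proof.* Put $\sigma=1/(6\ell)$ and $\omega=2^{b+1}$. Write $\mu(g,E)=\mu(g^{-1}E)$ and $\nu(g,E)=\nu_M(g^{-1}E)$. By Lemma 1(a), we can fix $M$ so that
$$
|\mu(g,E)-\nu(g,E)|\le\sigma \tag{6}
$$
for all $g\in\mathcal G$ and all sets $E$ of the ladder $X$.

Fix $\tau\le1/3$, the reciprocal of an integer, so small that $\operatorname{dist}(g,\gamma)\le\tau$ implies
$$
|\gamma|\ge|g|/2,\qquad |\mu(g,E)-\mu(\gamma,E)|\le\sigma,\qquad g(iQ)\subset\gamma((i+1)Q) \tag{7}
$$
for all measurable $E$ and $1\le i\le\ell$. This is possible because $\gamma^{-1}g$ is close to the identity and the Jacobians are constant.

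Let $\Gamma$ be a maximal $\tau$-separated subset of $\mathcal G$, chosen once for the given degrees and $\tau$. Every box is within $\tau$ of $\Gamma$, and every unit ball contains boundedly many points of $\Gamma$.

*Step 1: the new ladder.* For $0\le k\le\ell$ define
$$
\mathcal K^k_s=\Big\{g\in\mathcal G:\ |g|\ge\omega^{-k}s^b,\ \ \nu(g,X^{\ell+2k}_s)\ge1-\frac{k}{2\ell}\Big\},\qquad U^k_s=\bigcup_{g\in\mathcal K^k_s}g((k+1)Q).
$$
These families are definable, since $b$ is rational and the grid is finite. For $1/2\le t/s\le2$ we have $\mathcal K^k_t\subset\mathcal K^{k+1}_s$, and hence $U^k_t\subset U^{k+1}_s$. Therefore
$$
Y^i_s=X^i_s\setminus U^{\ell-i}_s,\qquad 0\le i\le\ell,
$$
is a ladder. A box in $Y^\ell_s$ of size at least $s^b$ would belong to $\mathcal K^0_s$ and so lie in $U^0_s$, which is impossible. Thus $Y$ has order $b$.

*Step 2: few boxes need to be found.* If $g\in\mathcal K^\ell_s$, then $\mu(g,X^{3\ell}_s)\ge1/3$ by (6). By Lemma 1(b), a restriction of $g$ of size at least $cs^b$ lies in $X^{3\ell}_s$. Lemma 3, with $V=s^a$ and $v=cs^b$, gives
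$$
\operatorname{cov}\mathcal K^\ell_s\le Cs^{-p}. \tag{8}
$$
In particular, each $\mathcal K^\ell_s$ is bounded.

Choose a dyadic $s_0$ for which (O3) holds for all the sets $\{(s,g):g\in\mathcal K^k_s\}$. Choose an integer $A\ge1/s_0$ such that $\mathcal K^\ell_s$ lies within distance $A-1$ of the identity for every dyadic $s\ge s_0$.

*Step 3: the search.* We perform a separate search for each $k=0,\dots,\ell-1$. Its nodes are the pairs $(s,\gamma)$ with $s\ge\varepsilon$ dyadic and $\gamma\in\Gamma$. Two nodes are adjacent if their scales differ by a factor of at most two and their boxes are at distance at most one.

To *examine* a node, apply $T^{\ell+2k+1}_s$ at all points of $\gamma(Z_M)$. *Accept* the node if $|\gamma|\ge\omega^{-k-1}s^b$ and the fraction of positive answers is at least $1-(k+1)/(2\ell)$.

First examine all nodes with $s\ge1/A$ and $\operatorname{dist}(\gamma,\mathrm{id})\le A$. Then examine the unexamined neighbours of accepted nodes until none remain. Let $\mathcal L^k_s$ be the set of boxes accepted at scale $s$. This procedure is specified by the degrees and by $\ell,b,M,\tau,A$.

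A positive answer implies membership in $X^{\ell+2k+2}_s$. Hence
$$
\mathcal L^k_s\subset\mathcal K^{k+1}_s\subset\mathcal K^\ell_s . \tag{9}
$$
Summing (8) over the dyadic scales shows that at most $C\varepsilon^{-p}$ nodes are accepted. Each has boundedly many neighbours, so the search makes at most $C\varepsilon^{-p}$ calls.

*Step 4: nothing is missed.* Suppose that $g\in\mathcal K^k_t$, $1/2\le t/s\le2$ and $\operatorname{dist}(g,\gamma)\le\tau$. Then $|\gamma|\ge\omega^{-k-1}s^b$. By (6), (7) and the ladder property,
$$
\nu(\gamma,X^{\ell+2k+1}_s)\ge\nu(g,X^{\ell+2k+1}_s)-3\sigma\ge1-\frac{k+1}{2\ell}.
$$
So such a node $(s,\gamma)$ is accepted whenever it is examined.

We claim that, for dyadic $s\ge\varepsilon$, every $g\in\mathcal K^k_s$ is within $\tau$ of $\mathcal L^k_s$. If $s\ge s_0$, a suitable node is examined initially.

Otherwise, (O3) gives a continuous path $g(t)\in\mathcal K^k_t$, $s\le t\le s_0$, with $g(s)=g$. Subdivide it so that consecutive values of $t$ differ by a factor of at most two and consecutive boxes are at distance at most $\tau$. Replace each $t$ by the least dyadic number not smaller than it, and each $g(t)$ by a point of $\Gamma$ within distance $\tau$.

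We obtain a chain of equal or adjacent nodes, each of which is accepted when examined. The node at scale $s_0$ is examined initially. Therefore the whole chain is accepted, which proves the claim.

*Step 5: the output.* Put
$$
\widehat U^k_s=\bigcup_{\gamma\in\mathcal L^k_s}\gamma((k+2)Q).
$$
These sets are known to the procedure. By the claim, (7) and (9),
$$
U^k_s\subset\widehat U^k_s\subset U^{k+1}_s .
$$

The new test with index $i$ answers "yes" at $z$ if $T^i_s$ does and $z\notin\widehat U^{\ell-i-1}_s$. The second inclusion shows that it answers "yes" on $Y^i_s$. The first shows that it answers "no" outside $Y^{i+1}_s$. This proves (i).

The boxes forming $\widehat U^{\ell-1}_\varepsilon$ cover $X^1_\varepsilon\setminus Y^1_\varepsilon$. Each has at least a fraction $(\ell+1)^{-d}/3$ of its volume in $X^{3\ell}_\varepsilon$. This proves (ii). □

**Lemma 5.** *There is a countable list of deterministic procedures, depending only on $n$, with the following property. Let $f:D\to\mathbb R$ be tame and Hölder continuous, and let $\eta\in(0,1)$. Then one procedure on the list, given any sufficiently small dyadic $\varepsilon$ and values of $f$ with errors at most $\varepsilon$, uses at most $C\varepsilon^{-\eta}$ values and returns a bounded semialgebraic function $h$ with*
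$$
\sup_D|h-f|\le C\varepsilon^{1-\eta}.
$$

*Proof.* We describe a procedure that depends on $f$ and $\eta$ only through finitely many integers. The list consists of all choices of these integers.

After division by an integer, we may assume that $|f|\le1/2$. Let $\alpha\in(0,1]$ be a Hölder exponent of $f$. Put
$$
K=\lceil2/\alpha\rceil,\qquad \eta_1=\eta/c_d,\qquad \kappa=\frac{\eta_1}{4d(Kd+1)} .
$$
Choose $r_2,\dots,r_d$ successively to satisfy (3). Then choose $\theta\le\eta_1/(2\Delta_d)$, the reciprocal of an integer, and put $J=(Kd+1)/\theta$.

*Step 1: removing boxes.* The sets
$$
X^i_s=\{(x,t)\in Q:\ |t-f(x)|\le4^is\},\qquad 0\le i\le3^J,
$$
form a ladder of order $0$. Let $\tilde f(x)$ denote an observed value. We obtain tests down to $\varepsilon$ by answering "yes" when $(x,t)\in Q$ and $|t-\tilde f(x)|\le2\cdot4^is$.

Apply Lemma 4 successively with $b=\theta,2\theta,\dots,J\theta$. Every test, at every stage, costs at most one value of $f$. At each stage,
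$$
p\le\theta\Delta_d+2d\kappa(Kd+1)\le\eta_1 .
$$
The last ladder has length one. Denote its top family by $E_s$.

Using at most $C\varepsilon^{-\eta_1}$ values, we have found a list $\mathcal B$ of at most $C\varepsilon^{-\eta_1}$ boxes covering $X^1_\varepsilon\setminus E_\varepsilon$. The set $E_\varepsilon$ contains no box of size greater than $\varepsilon^{Kd+1}$.

Each box of $\mathcal B$ has a fixed fraction of its volume in $X^{3^J}_\varepsilon$. The vertical sections of this set have length $O(\varepsilon)$. Hence the last width of each box is $O(\varepsilon)$.

*Step 2: covering the whole graph.* Put $\rho=\varepsilon^K$, and let $z=(x,f(x))$ be any point of the graph. For small $\varepsilon$, Hölder continuity gives
$$
(z+\rho Q)\cap Q\subset X^1_\varepsilon .
$$
This set occupies at least a fraction $2^{-n}$ of $z+\rho Q$.

The set $E_\varepsilon$ occupies less than a fraction $2^{-n-1}$ of $z+\rho Q$. Otherwise, by Lemma 1(b), it would contain a cube of size $c^d\varepsilon^{Kd}$, which exceeds $\varepsilon^{Kd+1}$ for small $\varepsilon$.

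By Lemma 1(a), there is therefore a fixed grid $Z_{M'}$ such that $z+\rho Z_{M'}$ meets $X^1_\varepsilon\setminus E_\varepsilon$ for every $z$ on the graph. Thus the boxes
$$
B-\rho\zeta,\qquad B\in\mathcal B,\quad\zeta\in Z_{M'},
$$
cover the graph.

Increase their last widths by $\varepsilon$, and call their union $\mathcal N$. The vertical section of $\mathcal N$ over any $x\in D$ contains $[f(x)-\varepsilon,f(x)+\varepsilon]$ and has total length at most $C\varepsilon^{1-\eta_1}$.

*Step 3: selecting the branch.* Take a cylindrical decomposition adapted to these boxes and to $D\times\mathbb R$. By (O4), it has at most $C\varepsilon^{-\eta}$ cells.

Let $\Omega\subset D$ be a cell of the induced decomposition of $\mathbb R^n$. Over $\Omega$, the section of the compact set $\mathcal N$ consists of a fixed number of disjoint closed intervals, whose endpoints are continuous semialgebraic functions of $x$. Since $f$ is continuous and $\Omega$ is connected, $f(x)$ lies in the same one of these intervals throughout $\Omega$.

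Request one value of $f$ in $\Omega$. The observed value lies in the same interval as the true one, so it identifies the interval. Define $h$ on $\Omega$ as its midpoint. Then $|h-f|\le C\varepsilon^{1-\eta_1}\le C\varepsilon^{1-\eta}$ on $D$.

If the integers are unsuitable and no interval contains the observed value, the procedure sets $h=0$ on that cell. □

We can now state the main result.

**Theorem 1.** *There is a deterministic method, depending only on $n$ and $m$, which for each $N\ge1$ requests at most $N$ values of $G:D\to\mathbb R^m$ at adaptively chosen points and returns a bounded semialgebraic map $H_N$ with the following property.*

*Suppose that $G$ is tame and Hölder continuous. Then for all $k>0$ and $\eta\in(0,1)$ there is $C=C(G,k,\eta)$ such that*
$$
\sup_{x\in D}\|G(x)-H_N(x)\|\le C\big(N^{-k}+\delta^{1-\eta}\big) \tag{10}
$$
*whenever the values have arbitrary errors of norm at most $\delta\in[0,1]$. The method is not given $k$, $\eta$, $\delta$ or any information about $G$ other than these values.*

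*Proof.* Dividing the budget among the components, we may consider one scalar function $f$. Put $L=\lfloor N^{1/5}\rfloor$. If $L<2$, return zero.

Otherwise, run each of the first $L$ procedures of Lemma 5 with each $\varepsilon=2^{-1},\dots,2^{-L}$. Abandon any run that would need more than $L$ values. The completed runs, together with the zero function, give at most $L^2+1$ candidates $h_i$.

We choose among them by a minimum distance rule in the manner of Yatracos [20]. For each pair of candidates, request a value at a point $x_{ij}$ where
$$
|h_i(x_{ij})-h_j(x_{ij})|\ge\tfrac12\|h_i-h_j\|_\infty .
$$
Return a candidate whose largest discrepancy from these observations is least. In total we use at most $L^3+L^4\le N$ values.

Suppose that some $h_j$ has uniform error $e$, and let $h_i$ be the returned candidate. Both have discrepancy at most $e+\delta$ at every comparison point. Hence $\|h_i-h_j\|_\infty\le4(e+\delta)$, and
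$$
\|h_i-f\|_\infty\le5e+4\delta. \tag{11}
$$

Choose $\eta'\in(0,\eta]$ with $(1-\eta')/\eta'\ge5k$, and apply Lemma 5 with $\eta'$. Let $C_1$ be its constant. For large $N$ and small $\delta$, let $\varepsilon$ be the least dyadic number not smaller than
$$
\max\{\delta,\ (C_1/L)^{1/\eta'}\}.
$$
Then the required procedure is among the first $L$, we have $\varepsilon\ge2^{-L}$, and its run with this $\varepsilon$ is completed. Its error is at most
$$
C_1\varepsilon^{1-\eta'}\le C(\delta^{1-\eta}+N^{-k}),
$$
so (11) gives (10).

If $N$ is bounded or $\delta$ is bounded away from zero, we use the zero candidate and increase $C$. □

**Corollary 1.** *Let the hypotheses of Theorem 1 hold. Let $F:D\to\mathbb R^m$ be any map and $S\subset D$ any nonempty set. If $\hat x\in S$ minimizes $\|F+H_N\|$ on $S$ to within $2^{-N}$, then*
$$
\|F(\hat x)+G(\hat x)\|\le\inf_{S}\|F+G\|+C\big(N^{-k}+\delta^{1-\eta}\big).
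$$
*Neither $C$ nor the requested values depend on $F$ or $S$.*

*If, in addition, $F$ and $G$ are continuous and subanalytic, $S=D$ and $\delta=0$, then the distance from $\hat x$ to the solution set of (1) is $O(N^{-k})$ for every $k$, with a constant that also depends on $F$.*

*Proof.* The functions $\|F+G\|$ and $\|F+H_N\|$ differ everywhere by at most the left side of (10). This proves the first assertion. For the second, the Łojasiewicz inequality [8] bounds the distance to the solution set by a constant times a fixed positive power of $\|F(\hat x)+G(\hat x)\|-\min_D\|F+G\|$. Since $k$ is arbitrary, the assertion follows. □

**Corollary 2.** *Suppose that the observations have independent centred Gaussian errors with a fixed covariance. For each $\eta\in(0,1/2)$ there is a method using at most $N$ observations such that, for every tame Hölder continuous $G$ and all sufficiently large $N$,*
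$$
\sup_D\|G-H_N\|\le CN^{-1/2+\eta}
$$
*with probability at least $1-2m/N$. Here $C$ depends on $G$, $\eta$ and the covariance.*

*Proof.* Apply Theorem 1 with budget $N_1=\lfloor N^\eta\rfloor$. Answer each request with the mean of $r=\lfloor N/N_1\rfloor$ observations. Let $\sigma^2$ bound the variances of the components.

Conditionally on the past, a component of such a mean has error greater than $2\sigma\sqrt{(\ln N)/r}$ with probability at most $2N^{-2}$. So, with the stated probability, all answers have errors at most
$$
\delta=CN^{-(1-\eta)/2}\sqrt{\ln N}.
$$
Use (10) with $\eta/2$ in place of $\eta$ and with $k=1/\eta$. □

The exponent $1/2$ cannot be exceeded even for constant operators, since recovering one amounts to estimating a Gaussian mean. Similarly, the exponent of $\delta$ in (10) cannot exceed one.

## 2 Examples and lower bounds

The first example shows that method (2) need not converge in the setting of Theorem 1.

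**Example 1.** *Let $n=1$, $F(x)=(x,1)^T$ and $G(x)=(0,|x|)^T$. The unique solution of (1) is $x^*=0$. No sequence of nonzero iterates of (2) converges to it.*

Put $d_k=|x_k-x_{k-1}|$. Then $A_k=(1,s_k)^T$, where $s_k$ has the sign of $x_k$ and $|s_k|=\min\{1,|x_k|/d_k\}$. Therefore
$$
d_{k+1}=\frac{|x_k|+|s_k|(1+|x_k|)}{1+s_k^2}\ge\frac{|s_k|}{2}>0 .
$$
If $x_k\to0$, then $d_k\to0$ and $s_k\to0$. For large $k$ we obtain
$$
|x_k|=|s_k|d_k\le2d_kd_{k+1},\qquad |x_{k+1}|=|s_{k+1}|d_{k+1}.
$$
Both quantities are $o(d_{k+1})$, which contradicts $d_{k+1}\le|x_k|+|x_{k+1}|$.

The second example shows that continuity and tameness alone do not suffice.

**Example 2.** *For $\xi\in[-1,1]$ let $G_\xi(x)=1/\ln(6/|x-\xi|)$, with $G_\xi(\xi)=0$. These functions are continuous and tame. For any deterministic method, estimate (10) fails for almost every $\xi$.*

Round the values, which lie in $[0,1]$, to multiples of $\delta=N^{-4}$. The method then has at most $(N^4+1)^N$ possible outputs.

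We have $\|G_\xi-G_{\xi'}\|_\infty\ge G_\xi(\xi')$. So the parameters for which a given output has error at most $N^{-3/2}$ form a set of diameter at most $6\exp(-N^{3/2}/2)$.

The products of these two bounds are summable in $N$. By the Borel–Cantelli lemma, for almost every $\xi$ the error exceeds $N^{-3/2}$ for all large $N$. Estimate (10), with $k=2$ and $\eta=1/2$, would give $O(N^{-2})$.

Finally, the dependence on $N$ in (10) cannot be replaced by any fixed faster rate. We use the following result of Rolin, Speissegger and Wilkie [17, Theorems 1 and 2]. Every $C^\infty$ function on $[-1,1]$ is a sum of two tame $C^\infty$ functions, definable in possibly different structures.

**Theorem 2.** *Let $\psi(N)>0$ satisfy $N^k\psi(N)\to0$ for every $k$. No deterministic method achieves uniform error at most $C(G)\big(\psi(N)+\delta^{1/2}\big)$ for all tame Lipschitz $G:[-1,1]\to\mathbb R$, all $N$ and all $\delta\in[0,1]$.*

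*Proof.* Suppose that such a method exists. Increasing $\psi$, we may assume that $\psi(N)\ge2^{-N}$.

Round the values to multiples of $\delta=\psi(N)^2$. For large $N$, the outputs on functions bounded by $N$ form a set $\mathcal H_N$ of at most $2^{3N^2}$ functions. Every tame Lipschitz function is within $N\psi(N)$ of $\mathcal H_N$ for all large $N$.

By [17], the space $C^\infty[-1,1]$ is therefore the union over $N_0$ of the closed sets
$$
\{f:\ \operatorname{dist}_\infty(f,\mathcal H_N+\mathcal H_N)\le2N\psi(N)\ \text{ for all }N\ge N_0\}.
$$
By Baire's theorem, one of them has an interior point $f_0$.

Take $7N^2$ disjointly supported rescaled copies of a fixed smooth bump, of width comparable with $N^{-2}$ and height $5N\psi(N)$. Their $2^{7N^2}$ subset sums have pairwise distance $5N\psi(N)$. They tend to zero in $C^\infty$, uniformly over the subsets.

For large $N$, adding any of these sums to $f_0$ thus gives a function within $2N\psi(N)$ of $\mathcal H_N+\mathcal H_N$. No two of them can be this close to the same element. But that set has at most $2^{6N^2}$ elements, a contradiction. □

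The dependence of the constant in (10) on $G$ is also unavoidable. Any $N$ sample points miss a piecewise linear $1$-Lipschitz spike of height $cN^{-1/n}$, and such a spike is tame.

## 3 Conclusions

A Hölder continuous tame operator on a cube can be recovered uniformly from adaptively chosen values faster than any power of their number, without knowledge of its singularities. Errors of size $\delta$ contribute only $O(\delta^{1-\eta})$. One set of values of $G$ therefore solves problem (1) globally, to this accuracy in the residual norm, for every data vector. This includes problems with large residuals and solutions on kinks.

Our estimates count evaluations and have constants depending on $G$. We leave open a practical implementation, the removal of $\eta$, and whether subanalytic operators admit a rate $\exp(-N^c)$.
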